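# Arbitrary Convergence Exponents from Routing in Constrained Stream Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—A source splits a stream of i.i.d. data among $M$ nodes that run projected local stochastic gradient descent (local SGD). Fu and Modiano bounded the error after $T$ time slots by $O(T^{-1/2})$ and chose the routing policy to minimize the constant. We show that on an individual task, routing can control the exponent in an arbitrary way. For any $\beta_1,\dots,\beta_M\in(1/2,\infty)$, we construct one task, with linear losses on a compact convex domain, on which an equal split among $k$ nodes has optimally tuned error $\Theta(T^{-\beta_k})$.**

**The lower bound covers every average of the synchronized iterates. It allows adaptive step sizes, provided that the first step size of each round is chosen before that round's data is seen and the others are comparable to it. The schedule $\alpha/\sqrt i$, with tuned $\alpha$ and suffix averaging, matches the bound. Consequently, there are systems and tasks on which re-routing improves the static policy of Fu and Modiano, and their Priority-K policy, by a factor of at least $T^{1/2-o(1)}$.**

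## I. Introduction

In a stream learning system, each training point is sent to one computation node, used once, and discarded. The routing policy therefore decides whether the stream is spent on many noisy updates or on fewer accurate ones.

Fu and Modiano [1] studied this choice for local SGD on convex Lipschitz tasks. When every active node receives data at rate $a$, out of a total rate $\lambda$, the leading term of their error bound is

$$U(a)=\frac{C_1}{\sqrt{aT}}+\frac{C_2\sqrt a}{\lambda\sqrt T}.$$

This bound is unimodal in $a$, and routing affects only its constant. Their static policy approximately minimizes it. Their Priority-K policy approximates the resulting rates when $\lambda$ is unknown.

In this paper, we ask how much better a routing policy can do on the task at hand. Natural guesses are that $k$ nodes save at most a factor $k$ in the number of rounds, and that additional nodes never slow a well-tuned method per round. We show that both guesses fail by polynomial factors, even for linear losses.

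Our main results follow. They concern constrained tasks, outputs that average the synchronized iterates, and the admissible step sizes of Definition 1.

- We construct a single task, independent of $T$, with any prescribed convergence exponents $(\beta_1,\dots,\beta_M)\in[1/2,\infty]^M$ for the equal splits among $1,\dots,M$ nodes. No other exponents are possible for linear losses.
- For $M\ge4$ and nodes fast enough to process the whole stream, every static policy of the form proposed in [1] loses a factor of at least $T^{1/2-o(1)}$ on one of $M$ fixed tasks. These tasks share all the parameters from which that policy is computed.
- When nodes synchronize after every step and can process a slot's arrivals within the slot, Priority-K can lose the same factor against a policy that has exactly its target rates.

Earlier work on batch size mostly concerns worst-case rates [2]–[4], including recent exact results for step-size and batching schedules [5], [6]. Finer analyses are available for least squares [7]–[9]. In particular, Ma, Bassily and Belkin [8] find batch size one optimal for their bounds at a fixed sample budget. Yin et al. [10] give a lower bound for batches beyond a gradient-diversity threshold, and [11] models the diminishing returns of large batches. Duchi and Ruan [12] show that projected SGD can fail to identify active constraints. We know of no earlier convex task on which two fixed batch sizes have different convergence exponents after the step sizes are optimized.

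Our construction borrows two ideas. The first is the slow convergence of alternating projections between tangent convex sets [13], [14]. The second is the eigenvalue-shift form of projections in matrix SGD [15]. The form of the main theorem is modeled on results that prescribe convergence curves for GMRES [16] and generalization curves for regression [17].

Section II gives the model, and Section III proves the main theorem. Sections IV and V apply it to deterministic and stochastic systems. Section VI concludes.

## II. Model and Problem Formulation

### A. Machine Learning Task

A task consists of a compact convex set $\mathcal W$ in a Euclidean space, an initial point $w_0\in\mathcal W$, a loss $f$ and a distribution $\mathcal D$. The goal is to minimize $F(w)=\mathbb E_{x\sim\mathcal D}f(w,x)$ over $\mathcal W$. We keep the assumptions of [1].

**Assumption 1.** *The diameter of $\mathcal W$ is at most $D$. On $\mathcal W$ we have $\|\nabla F\|\le G_0$, $\|\nabla f\|\le G_1$ and $\mathbb E\|\nabla f-\nabla F\|^2\le\sigma^2$.*

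**Assumption 2.** *Each $f(\cdot,x)$ is convex.*

### B. Stream Learning System

*1) Network Component:* The source generates $\lambda$ points per slot, and each of $M\ge2$ nodes can process $\mu$ points per slot. A static policy $\{a_m\}$ sends data to node $m$ at rate $a_m$, where $\mu\ge a_1\ge\dots\ge a_M\ge a_{M+1}:=0$ and $\sum_m a_m=\lambda$. When $\lambda/k\le\mu$, the *equal split* $\pi_k$ feeds nodes $1,\dots,k$ simultaneously at rate $\lambda/k$. Points can be processed in the slot in which they arrive, and averaging takes no time.

*2) Underlying Algorithm:* The nodes holding at least $C$ points participate in the next round. Each takes $C$ gradient steps from the common iterate. Their results are averaged and projected onto $\mathcal W$.

Let $k_r$ be the number of participants in round $r$, and let $w_r$ be the synchronized iterate after that round. For linear losses the gradient does not depend on $w$, so

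$$w_r=\Pi_{\mathcal W}\Big[w_{r-1}-\frac1{k_r}\sum_{i=(r-1)C+1}^{rC}\eta_i\sum_{m=1}^{k_r}\nabla f\big(x_i^{(m)}\big)\Big].\tag{1}$$

Write $\theta_r=\eta_{(r-1)C+1}\ge0$ for the first step size of round $r$.

**Definition 1** (Admissible Rule)**.** *A rule for routing and step sizes is admissible if $k_r$ and $\theta_r$ are chosen before the data of round $r$ is seen, and all step sizes of that round lie in $[\theta_r/C,\,C\theta_r]$.*

Formally, let $\mathcal F_r$ contain the past together with $k_r$ and $\theta_r$. Given $\mathcal F_r$, the data of round $r$ is i.i.d. from $\mathcal D$. A rule may be randomized and may know the task, its minimizer and the horizon. The second condition is vacuous for $C=1$. The schedule $\eta_i=\alpha/\sqrt i$ of [1] is admissible for every $C$.

### C. Performance Metric

**Definition 2** (Tuned Error)**.** *Let policy $\pi$ complete $N$ rounds in $T$ slots.*

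- *The tuned error $\mathcal E_T(\pi)$ is the infimum of $\mathbb E[F(\hat w)-\min_{\mathcal W}F]$ over admissible step sizes and outputs $\hat w\in\operatorname{conv}\{w_0,\dots,w_N\}$.*
- *The quantity $\bar{\mathcal E}_T(\pi)\ge\mathcal E_T(\pi)$ is the infimum over $\alpha$ alone, with $\eta_i=\alpha/\sqrt i$ and $\hat w=\frac1N\sum_{r<N}w_r$. If $N=0$, the output is $w_0$.*

For $C=1$, $\bar{\mathcal E}_T$ is the error studied in [1], with $\alpha$ tuned. For $C>1$, the output of [1] also averages the unprojected iterates inside each round. Our lower bounds do not cover that output.

## III. Influence of Routing on the Convergence Exponent

### A. Intuition – The Rank of a Batch

Let $C=1$ and $\varphi(v)=e^{-2/v}$. Consider pairs $(U,v)$, where $U$ is a positive semidefinite $2\times2$ matrix, $v\in[0,1]$, and $\operatorname{tr}U\ge\varphi(v)$. A data point is a uniformly random unit vector $x$, and the loss is $x^{\mathsf T}Ux$. Reducing the objective to zero requires reducing $v$.

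A single gradient $xx^{\mathsf T}$ has a kernel. However long the step, the projection can restore the trace cheaply inside that kernel, and $v$ falls by at most $\varphi(v)\varphi'(v)$. The error after $r$ rounds is then at least $r^{-1/2-o(1)}$. Two gradients almost surely have no common kernel, so one sufficiently long step with two nodes makes the error arbitrarily small.

This example favors more nodes. To make additional nodes harmful, we add shortcuts that remove slow coordinates. A round with $k$ participants can take shortcut $k$, but in doing so it closes shortcuts $1,\dots,k-1$.

### B. Main Result

**Theorem 1.** *Fix $M\ge2$, $C\ge1$, $\delta\in(0,1)$ and $\beta_1,\dots,\beta_M\in[1/2,\infty]$. There is a task with linear losses that satisfies Assumptions 1 and 2, has a unique minimizer with value $0$, and has the following properties. The constants $c_b,K_b>0$ depend only on the task and on the real number $b$.*

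*(a) Let $b>1/2$. If an admissible rule satisfies $\beta_{k_r}\le b$ in every round, then with probability at least $1-\delta$,*
$$F(w_r)\ge c_b(r+1)^{-b}\qquad\text{for all }r\ge0.$$

*(b) Let $1/2\le b\le\beta_k$. Suppose an admissible rule has $k_1=k$ and $\eta_i=\alpha/\sqrt i$, with $\alpha\ge\sqrt{C+1}$. There is an event $\mathcal A_\alpha$, determined by the first round, such that $\mathbb P(\mathcal A_\alpha)\to1$ as $\alpha\to\infty$ and*
$$\frac1N\sum_{r=N}^{2N-1}\mathbb E\big[F(w_r)\mathbf 1_{\mathcal A_\alpha}\big]\le K_bN^{-b}\qquad\text{for all }N\ge1.$$

We first analyze a general family of tasks, then specify the member we need, and finally prove the two bounds.

### C. Gated Tasks

Let $Y=\prod_i[0,\bar y_i]$ be a box. A *gate* $q$ has a size $n_q$ and a function $g_q:Y\to(-\infty,1]$. This function is convex, continuously differentiable, nondecreasing in each coordinate, and satisfies $g_q(0)\le0$.

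The variable is $w=((U_q)_q,y)$, where $U_q$ is a symmetric $n_q\times n_q$ matrix with the Frobenius norm. Define

$$\mathcal W_\infty=\{w:\ y\in Y,\ \ U_q\succeq0\text{ and }\operatorname{tr}U_q\ge g_q(y)\text{ for all }q\}.$$

Set $w_0=((I/n_q)_q,\bar y)$, $R=\|w_0\|$ and $\mathcal W=\mathcal W_\infty\cap\{\|w\|\le R\}$. A data point consists of independent uniform unit vectors $x_q\in\mathbb R^{n_q}$. The loss and objective are

$$f(w,x)=\sum_q x_q^{\mathsf T}U_qx_q,\qquad F(w)=\sum_q\frac{\operatorname{tr}U_q}{n_q}.$$

Both are nonnegative on $\mathcal W$ and vanish at $0\in\mathcal W$.

By (1), a round with $k$ participants subtracts from each $U_q$ a matrix $S_q\succeq0$ of rank at most $kC$, and then projects. Below, $(\cdot)_+$ is the positive part of a scalar, vector or symmetric matrix.

**Lemma 1.** *Let $w\in\mathcal W$, let $S_q\succeq0$, and put $w'=\Pi_{\mathcal W}[((U_q-S_q)_q,y)]$. Then*
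$$\|w\|^2-\|w'\|^2\ge\|w-w'\|^2+2\sum_q\langle S_q,U_q'\rangle.\tag{2}$$
*Moreover, there are multipliers $\nu_q\ge0$ with*
$$y'=\Big(y-\sum_q\nu_q\nabla g_q(y')\Big)_+\le y\tag{3}$$
*that satisfy:*

*(i) $\nu_q=0$ if $g_q(y')<0$;*

*(ii) $\nu_q\le\operatorname{tr}S_q$;*

*(iii) $\nu_q\le g_q(y')_+\le1$ if $S_q$ is singular.*

*Proof.* First let $w'$ be the projection onto $\mathcal W_\infty$. Testing its optimality condition at $0$ gives $\langle w-w',w'\rangle\ge\sum_q\langle S_q,U'_q\rangle$, which is (2). In particular $\|w'\|\le R$, so $w'$ is also the projection onto $\mathcal W$.

The trace constraints are strictly feasible, so they have Lagrange multipliers $\nu_q\ge0$. Minimizing the Lagrangian over the semidefinite cones and the box gives
$$U_q'=(U_q-S_q+\nu_qI)_+,\qquad y'=\Pi_Y\Big[y-\sum_q\nu_q\nabla g_q(y')\Big].$$
Since $\nabla g_q\ge0$, this proves (3).

Complementary slackness gives $\operatorname{tr}U_q'=g_q(y')$ whenever $\nu_q>0$, which proves (i).

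If $\nu_q>\operatorname{tr}S_q$, then $\operatorname{tr}U_q'>\operatorname{tr}U_q\ge g_q(y)\ge g_q(y')$. This contradicts complementary slackness and proves (ii).

Finally, let $e$ be a unit vector with $S_qe=0$. If $\nu_q>0$, then
$$g_q(y')=\operatorname{tr}U_q'\ge e^{\mathsf T}U_q'e\ge e^{\mathsf T}(U_q-S_q+\nu_qI)e\ge\nu_q.$$
This proves (iii). ∎

The exponents come from the following profiles on $[0,1]$:

$$\varphi_\beta(v)=\frac{v^{p}}{p}\quad\text{with }p=p(\beta)=\frac{2\beta}{2\beta-1}\quad(\beta>1/2),\qquad\varphi_{1/2}(v)=e^{-2/v}.$$

Here $p(\infty)=1$ and $\varphi_{1/2}(0)=0$. Each profile is convex, increasing and continuously differentiable, with $\varphi_\beta(0)=0$ and $\varphi_\beta'\le1$.

**Lemma 2.** *Let $\varphi=\varphi_\beta$, and let $b\ge\beta$ with $1/2<b<\infty$. Suppose that $1\ge s_0\ge s_1\ge\dots\ge0$, that $s_0\ge1/2$, and that*
$$s_r-s_{r+1}\le\varphi(s_{r+1})\varphi'(s_{r+1})\quad\text{for all }r.$$
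*Then $\varphi(s_r)\ge c(r+1)^{-b}$, where $c>0$ depends only on $\beta$ and $b$.*

*Proof.* There is a constant $B$ with $(\varphi')^2\le B\varphi^{1/b}$ on $[0,1]$. For $\beta>1/2$, this follows from $(\varphi')^2=(p\varphi)^{1/\beta}$ and $p\varphi\le1$. For $\beta=1/2$, the ratio of the two sides, apart from $B$, is the bounded function $4v^{-4}e^{-(4-2/b)/v}$.

Put $t_r=\varphi(s_r)\le1$. By convexity,
$$t_r-t_{r+1}\le\varphi'(s_r)(s_r-s_{r+1})\le t_{r+1}\varphi'(s_r)^2\le Bt_{r+1}t_r^{1/b}.$$
Hence every $t_r$ is positive. Since $1/b<2$,
$$t_{r+1}^{-1/b}\le t_r^{-1/b}\big(1+Bt_r^{1/b}\big)^2\le t_r^{-1/b}+2B+B^2.$$
Summing and using $t_0\ge\varphi(1/2)$ proves the claim. ∎

**Remark:** These lemmas prove the claims of Section III-A, which describes a four-dimensional gated task. With one node, Lemma 1(iii) and Lemma 2 apply to *every* data sequence and *all* nonnegative step sizes, even those chosen with knowledge of future data. With two nodes and step size $\eta$, (2) gives $F(w_1)\le R^2/(2\eta\Xi)$. Here $\Xi$ is the least eigenvalue of $x_1x_1^{\mathsf T}+x_2x_2^{\mathsf T}$, which is almost surely positive.

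### D. The Construction

Put $n=MC+1$, $Z=M^2+3$ and $G=\sqrt{2M+1}$. Let $y=(z,v_1,\dots,v_M)$ range over $[0,Z]\times[0,1]^M$. For $k=1,\dots,M$, define

$$\ell_k(y)=z+\sum_{j:\,\beta_j<\beta_k}v_j-M(M+1-k).$$

The sum has at most $M-1$ terms. Therefore

$$\ell_k\le Z,\qquad \ell_j\le\ell_k-1\ \text{ for }j<k,\qquad \ell_k\ge0\ \Rightarrow\ z\ge1.\tag{4}$$

We use $2M+1$ gates, with a parameter $\rho\le1/Z$ that is fixed below.

| Gate | Size | Function |
|---|---|---|
| Timer | $n$ | $z/Z$ |
| Valley $j$, for $j=1,\dots,M$ | $n$ | $\rho\,\varphi_{\beta_j}(v_j)$ |
| Shortcut $k$, for $k=1,\dots,M$ | $kC$ | $\epsilon_k\ell_k(y)$, where $\epsilon_k=\rho^{M+1-k}$ |

The radius $R$ depends only on $M$ and $C$. Assumption 1 holds with $D=2R$ and $G_0=G_1=\sigma=G$. The constraints give

$$nF(w)\ge\max\Big\{\max_q\|U_q\|,\ \frac zZ,\ \max_j\rho\,\varphi_{\beta_j}(v_j)\Big\},\tag{5}$$

so $0$ is the unique minimizer.

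In a round with $k$ participants, $S_q$ is singular for the timer, for all valleys, and for all shortcuts $j>k$. Let $\Xi$ be the least eigenvalue of $\sum xx^{\mathsf T}$, summed over the $kC$ vectors that this round supplies to shortcut $k$. These vectors almost surely span $\mathbb R^{kC}$. We may therefore fix $\xi\in(0,1]$ such that $\mathbb P(\Xi<\xi)\le\delta/(2M)$ for every $k\le M$. Set

$$A=\frac{MCR^2}{\xi},\qquad\rho=\frac{\delta}{4MC^2A\,(GRZn)^2}.\tag{6}$$

Call shortcut $j$ *open* if $\ell_j(y)\ge0$, and *closed* otherwise. By (3), a closed shortcut stays closed. By Lemma 1(i), a shortcut that is closed at the end of a round has zero multiplier in that round.

**Lemma 3.** *Suppose an admissible round has $k$ participants and first step size $\theta$, and that $\theta\,\Xi\,\epsilon_k\ge MCR^2$. Then $\ell_k\le1/2$ at the end of the round, and all shortcuts $j<k$ are closed.*

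*Proof.* The matrix subtracted at shortcut $k$ is at least $\frac{\theta\Xi}{MC}I$. By (2) and the trace constraint, $R^2\ge\frac{2\theta\Xi}{MC}\epsilon_k\ell_k(y')$. This gives the first claim, and (4) gives the second. ∎

For $t\ge0$, define $h_\theta(t)=\min_{s\ge0}\{(t-s)^2+2\theta s\}$. It equals $t^2$ for $t\le\theta$ and $2\theta t-\theta^2$ otherwise. It is convex in $t$, nondecreasing in $\theta$, and at least $t\min\{t,\theta\}$.

**Lemma 4.** *Every admissible rule satisfies*
$$\mathbb E\big[\|w_{r-1}\|^2-\|w_r\|^2\mid\mathcal F_r\big]\ge G^{-2}h_{\theta_r}\big(F(w_{r-1})\big).$$

*Proof.* Let $x$ be the first data point of the first participant. The loss $f(\cdot,x)$ is $G$-Lipschitz, and all sample losses are nonnegative at $w_r$. The right side of (2) is therefore at least
$$G^{-2}\big(f(w_{r-1},x)-f(w_r,x)\big)^2+\frac{2\theta_r}{M}f(w_r,x).$$
Since $M\le G^2$, this is at least $G^{-2}h_{\theta_r}(f(w_{r-1},x))$. Jensen's inequality finishes the proof. ∎

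### E. Lower Bound on Optimization Error

*Proof of Theorem 1(a).* Among the indices $k$ with $\beta_k\le b$, let $k^*$ have the largest $\beta_k$. Write $v=v_{k^*}$ and $\varphi=\varphi_{\beta_{k^*}}$. In every round $\beta_{k_r}\le\beta_{k^*}$, so $v$ does not appear in $\ell_{k_r}$.

Let $\tau\le\infty$ be the first $r$ such that all shortcuts are closed at $w_r$. We show that with probability at least $1-\delta$, we have $v\ge1/2$ through time $\tau$.

*Step 1: Long rounds.* Call round $r$ *long* if $\theta_r\epsilon_{k_r}\ge A$. Call it *risky* if it is long and some shortcut $j<k_r$ is open at its start. Both properties are determined by $\mathcal F_r$.

By Lemma 3, a risky round with $\Xi\ge\xi$ closes at least one open shortcut. So if any risky round has $\Xi<\xi$, then one of the first $M$ risky rounds does. By a union bound, the event
$$\mathcal B=\{\text{every risky round has }\Xi\ge\xi\}$$
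has probability at least $1-\delta/2$. On $\mathcal B$, all shortcuts $j<k_r$ have zero multiplier in every long round.

*Step 2: Progress in one round.* Consider a round with $k$ participants and first step size $\theta$. Admissibility gives $\operatorname{tr}S_q\le C^2\theta$.

By (3), the decrease of $v$ is at most the sum of the terms $\nu_q\,\partial g_q/\partial v$. Only valley $k^*$ and the $M-1$ shortcuts $j\ne k$ can contribute. On $\mathcal B$, we bound them as follows.

- The valley and each shortcut $j>k$ contribute at most $\rho\min\{C^2\theta,1\}$, by Lemma 1(ii) and (iii).
- In a long round, a shortcut $j<k$ contributes nothing.
- In any other round, a shortcut $j<k$ contributes at most $C^2\theta\epsilon_j\le C^2\rho\,\theta\epsilon_k\le C^2\rho\min\{\theta,A\}$.

Since $A\ge1$, on $\mathcal B$ the decrease of $v$ in round $r$ is at most

$$MC^2A\rho\,\min\{\theta_r,1\}.\tag{7}$$

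*Step 3: The timer.* If $r\le\tau$, some shortcut is open at $w_{r-1}$. Then (4) and (5) give $F(w_{r-1})\ge1/(Zn)$. By Lemma 4, the conditional expected decrease of $\|w\|^2$ in this round is at least $(GZn)^{-2}\min\{\theta_r,1\}$.

The decreases are nonnegative and sum to at most $R^2$. Hence
$$\mathbb E\sum_{r\le\tau}\min\{\theta_r,1\}\le(GRZn)^2.$$
By Markov's inequality, this sum is at most $2(GRZn)^2/\delta$ with probability at least $1-\delta/2$. On the intersection of that event with $\mathcal B$, (6) and (7) show that $v$ decreases by at most $1/2$ through time $\tau$.

*Step 4: The valley.* After time $\tau$, only valley $k^*$ moves $v$. By (3) and Lemma 1(iii), each such round satisfies
$$v-v'\le\rho^2\varphi(v')\varphi'(v').$$
If $\tau$ is finite, apply Lemma 2 from time $\tau$. Together with Step 3, this gives $\varphi(v)\ge c(r+1)^{-b}$ at every $w_r$. Inequality (5) completes the proof. ∎

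### F. Upper Bound on Optimization Error

*Proof of Theorem 1(b).* Let $\mathcal A_\alpha=\{\alpha\,\Xi\,\epsilon_k\ge MCR^2\}$, where $\Xi$ belongs to the first round. Its probability tends to one because $\Xi>0$ almost surely.

*Step 1: The first round takes shortcut $k$.* On $\mathcal A_\alpha$, Lemma 3 gives $z\le M^2+1/2$ after the first round. Thus $z$ falls by more than $2$.

The shortcuts $j<k$ contribute nothing to this fall in (3). By Lemma 1(iii), the timer and the shortcuts $j>k$ together contribute at most $M/Z<1$. The multiplier $\nu$ of shortcut $k$ must therefore satisfy $\nu\epsilon_k\ge1$. By (3), every $v_j$ with $\beta_j<\beta_k$ becomes zero and stays zero.

*Step 2: Distance to the minimizer.* Let $d_r=\mathbb E[\|w_r\|^2\mathbf 1_{\mathcal A_\alpha}]$. We claim that

$$d_r\le K r^{1-2b}\qquad(r\ge1),\tag{8}$$

with $K$ independent of $\alpha$. For $b=1/2$, take $K=R^2$.

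For $b>1/2$, put $p=p(b)$. Each surviving coordinate $v_j$ has $\beta_j\ge b$, and hence $p(\beta_j)\le p$. By (5) and the boundedness of $\mathcal W$, there is $c>0$ such that $F(w_r)\ge c\|w_r\|^p$ on $\mathcal A_\alpha$ for all $r\ge1$.

Write $X=\|w_r\|^2$ and $F=F(w_r)$. Suppose that $X\ge Hr^{1-2b}$, and put $\kappa=cH^{(p-1)/2}$. Using $(2b-1)(p-1)=1$ and $X\le R^2$, we obtain
$$\frac{F^2}{X}\ge\frac{\kappa^2}{r},\qquad\frac{Fr^{-1/2}}{X}\ge\frac{\kappa}{Rr}.$$
Fix $H$ so large that $\min\{\kappa^2,\kappa/R\}\ge2bG^2$. Since $\theta_{r+1}=\alpha/\sqrt{rC+1}\ge r^{-1/2}$, Lemma 4 gives, on $\mathcal A_\alpha$,
$$\mathbb E\big[\|w_{r+1}\|^2\mid\mathcal F_{r+1}\big]\le X-\frac{2b}{r}\big(X-Hr^{1-2b}\big).$$
This also holds when $X<Hr^{1-2b}$, because the norm never increases. We arrive at a recursion of Chung's type [18]:
$$d_{r+1}\le(1-2b/r)\,d_r+2bHr^{-2b}.$$

Choose $K\ge2bH$ so that (8) holds for $r\le\lceil2b\rceil$. For $r\ge2b$, induction gives
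$$d_{r+1}\le Kr^{1-2b}\Big(1-\frac{2b-1}{r}\Big)\le K(r+1)^{1-2b}.$$
This proves (8).

*Step 3: Objective values.* Let $e$ be the left side of the inequality in Theorem 1(b), and put $s=(2N)^{-1/2}$. Sum Lemma 4 over rounds $N+1,\dots,2N$ on $\mathcal A_\alpha$ and apply Jensen's inequality. This gives
$$\min\{e^2,se\}\le h_s(e)\le\frac{G^2d_N}{N}\le G^2KN^{-2b}.$$
Thus $e=O(N^{-b}+N^{1/2-2b})$, which is $O(N^{-b})$ because $b\ge1/2$. ∎

## IV. Limits of Optimal Routing in Deterministic Systems

We now translate Theorem 1 from rounds to time slots. All asymptotics are in $T$, with the task and the system fixed.

**Corollary 1.** *On the task of Theorem 1, every feasible equal split satisfies*
$$\mathcal E_T(\pi_k)=\begin{cases}T^{-1/2-o(1)},&\beta_k=1/2,\\ \Theta(T^{-\beta_k}),&1/2<\beta_k<\infty,\\ O(T^{-b})\text{ for every }b,&\beta_k=\infty.\end{cases}$$
*Moreover, $\bar{\mathcal E}_T(\pi_k)$ is $\Theta(T^{-\beta_k})$ if $1/2<\beta_k<1$, and $\Theta(1/T)$ if $\beta_k>1$.*

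*For any static policy whose rates are multiples of $C$, the formula for $\mathcal E_T$ holds with $\beta_k$ replaced by $\max\{\beta_m:a_m>a_{m+1}\}$.*

*Proof.* Policy $\pi_k$ completes $\Theta(T)$ rounds, each with $k$ participants. Since $F$ is linear, Theorem 1(a) bounds every convex combination of the iterates from below. The lower bound of order $1/T$ for the uniform average comes from its term $F(w_0)>0$.

For the upper bounds, let $\alpha\to\infty$ at fixed $T$. The contribution of the complement of $\mathcal A_\alpha$ vanishes because $F$ is bounded. Averaging the second half of the iterates gives the bounds on $\mathcal E_T$. Summing Theorem 1(b) over dyadic blocks shows that $\sum_{r<N}\mathbb E[F(w_r)\mathbf 1_{\mathcal A_\alpha}]$ is $O(N^{1-b})$ for $b<1$ and $O(1)$ for $b>1$. This gives the bounds on $\bar{\mathcal E}_T$.

For the last claim, the $j$th round of each slot involves exactly the nodes with $a_m\ge jC$. The participant counts are therefore the indices $m$ with $a_m>a_{m+1}$, and Theorem 1(a) applies. To match it, use zero step sizes until the best count first occurs, and start the schedule $\alpha/\sqrt i$ there. ∎

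The range of exponents cannot be enlarged. With linear losses and constant step sizes, (1) is projected SGD with unbiased gradients of norm at most $G_1$. After $N$ steps of size $D/(G_1\sqrt N)$, its averaged iterate has expected error at most $DG_1/\sqrt N$ [2]. Hence, when $\lambda\le\mu$, the attainable exponent vectors of the equal splits on linear tasks are exactly $[1/2,\infty]^M$.

The policy of [1, Definition 2] gives a common rate $a^*$ to $\lfloor\lambda/a^*\rfloor$ nodes and the remainder to one further node. Let $\mathcal T_k$ be the task with $\delta=1/2$, $\beta_k=\infty$, and all other exponents equal to $1/2$.

**Corollary 2.** *Let $M\ge4$ and $\lambda\le\mu$. For every policy $\pi$ of this form, there is a $k$ such that on $\mathcal T_k$,*
$$\mathcal E_T(\pi)\ge T^{-1/2-o(1)}\qquad\text{and}\qquad\bar{\mathcal E}_T(\pi_k)=O(1/T).$$

*Proof.* The $j=\lfloor\lambda/a^*\rfloor$ equally loaded nodes have identical buffer lengths and always participate together. Every round therefore has $1$, $j$ or $j+1$ participants. Choose $k\le M$ outside these three values. At most $\lambda T$ rounds are completed, so Theorem 1(a) and Corollary 1 give the claim. ∎

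**Discussion:** The tasks $\mathcal T_1,\dots,\mathcal T_M$ have the same loss, data distribution, initial point and constants $D,G_0,G_1,\sigma$. Only their domains differ. No refinement of the formula for $a^*$ in terms of the shared quantities can remove the gap.

The true error also need not resemble the unimodal curve $U$. For example, there is a task whose averaged error is $\Theta(1/T)$ for a prime number of active nodes and at least $T^{-1/2-o(1)}$ for every other number. None of this contradicts the upper bound of [1]. It limits what minimizing that bound can guarantee.

## V. Extension to Stochastic Systems

Now let the numbers of arrivals $a(t)$ be i.i.d., independent of the data values, with unknown mean $\lambda>0$. In the variant analyzed in [1], Priority-K sends all arrivals of a slot to one node or discards them. Its quality is measured by the distance between its long-run rates and the target rates.

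Suppose that the target is $\pi_k$. We compare Priority-K with the policy *Group-$k$*, which waits until the source holds $k$ points and then sends one to each of nodes $1,\dots,k$. Group-$k$ does not use $\lambda$, and its long-run rates equal the target.

**Corollary 3.** *Let $C=1$, $2\le k\le M$, and $a(t)\le\mu$ almost surely. On the task $\mathcal T_k$, for every value of the parameter of Priority-K,*
$$\mathcal E_T(\text{Priority-K})\ge T^{-1/2-o(1)},\qquad\bar{\mathcal E}_T(\text{Group-}k)=O(1/T).$$

*Proof.* Under Priority-K, the selected node finishes its data within the slot. Every round thus has one participant, and there are at most $\mu T$ rounds. Since $\beta_1=1/2$, Theorem 1(a) gives the lower bound.

Under Group-$k$, every round has $k$ participants. The number $N$ of completed rounds is independent of the data values. By Chebyshev's inequality, $N\ge\lambda T/(2k)$ except with probability $O(1/T)$. Theorem 1(b) with $b=2$ gives $\sum_r\mathbb E[F(w_r)\mathbf 1_{\mathcal A_\alpha}]=O(1)$, uniformly in $\alpha\ge\sqrt2$. Letting $\alpha\to\infty$ proves the upper bound. ∎

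Accurate long-run rates therefore do not guarantee comparable error. It also matters which nodes receive their data at the same time.

## VI. Conclusion

For projected local SGD on linear tasks, with admissible step sizes and averages of synchronized iterates, the classical $O(T^{-1/2})$ guarantee is the only restriction on how the convergence exponent depends on the number of nodes. A policy obtained by minimizing a worst-case bound can thus be polynomially far from the best policy for a given task.

Our examples rely on the projection, a specified initial point and a large step-size multiplier. We leave open whether the same freedom of exponents occurs when the domain is a ball, or when step sizes may depend freely on the current batch.
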